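\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue}

\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Proposition]{prop}
\declaretheorem[name=Corollary]{cor}
\declaretheorem[name=Lemma]{lem}
\declaretheorem[name=Definition,style=definition]{defn}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\n}{\nabla}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\VMS}{V^{\mathrm{MS}}_{p,q}}
\newcommand{\VSP}{V^{\mathrm{SP}}_{p,q}}
\newcommand{\VDA}{V^{\mathrm{DA2}}_{p,q}}

\title{On the Consistency of Drifting Models\\ with Self-Decomposable Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

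\begin{document}
\maketitle

\begin{abstract}
A drifting model is consistent if its population drift vanishes only when the model equals the data distribution. \citet{gretton2026} proved consistency of the Sinkhorn Proxy, a close relative of the drift implemented by \citet{deng2026}, assuming a Gaussian kernel and finite mass of two reweighted measures. We prove three main results. First, both the Proxy and the implemented drift are consistent over all pairs of probability measures, with no mass or moment assumption, for the Gaussian, Laplace, Mat\'ern and hyperbolic kernels. Second, consistency extends to every self-decomposable kernel satisfying mild regularity and non-degeneracy conditions, including inverse multiquadric and stretched exponential kernels. For these two drifts a moment condition on the model alone suffices. For the plain mean-shift drift, where the known cases were the Gaussian and Mat\'ern kernels and their products, no condition is needed. Third, a characteristic kernel is not enough: in every dimension there is a smooth, positive, radial, characteristic kernel for which all three drifts are inconsistent.
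\end{abstract}

\section{Introduction}

Generative Modeling via Drifting \citep{deng2026} trains a one-step generator by moving its samples along a kernel drift $V_{p,q}$, which attracts them to the data distribution $p$ and repels them from the model distribution $q$. Training stops when the drift is zero, so one needs to know whether $V_{p,q}\equiv0$ forces $p=q$. The drift used in practice, Algorithm~2 of \citeauthor{deng2026} (DA2), normalizes a Laplace kernel over both rows and columns. \citet[Section~3.2]{gretton2026} answered the question for a variant of DA2, their Sinkhorn Proxy, under two hypotheses: the kernel $k$ is Gaussian, and the measures $\tilde p=p/\sqrt{k*q}$ and $\tilde q=q/\sqrt{k*q}$ have finite mass. The first excludes the kernel used in practice. The second can fail even when $p$ and $q$ are Gaussian. In this note we remove both.

In Section~\ref{sec:perspective} we recall the drift fields and interpret the mean shift as the velocity of a smoothed density under a change of \emph{bandwidth}. This singles out the self-decomposable kernels, for which enlarging the bandwidth amounts to adding independent noise. For these kernels we obtain a local dissipation identity, which takes over the role that the score identity plays for the Gaussian kernel.

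Section~\ref{sec:consistency} contains the main result, Theorem~\ref{thm:consistency}. It follows from a rigidity theorem, which states that the mean shift determines a measure up to a constant factor, even when that measure has infinite mass. We also give a negative result, showing that self-decomposability cannot be replaced by the requirement that $k$ be characteristic. In Section~\ref{sec:extensions} we consider drifts that vanish only on model samples, and drifts that are small rather than zero. All proofs are in the appendices.

{\bf Related work.} For the plain mean-shift drift, without column normalization, Gaussian consistency follows from the score identity \citep{lai2026,turan2026}. The strongest result we know of for that drift is due to \citet[Theorems~3.7 and~3.17]{lee2026}, who treat arbitrary probability measures for ``companion-elliptic'' kernels and their blockwise products. They show that the companion-elliptic kernels are exactly the Gaussian and Mat\'ern ones, and that higher-order elliptic relations produce no others. Their proof, like ours, is a balance argument for an equation in divergence form. It relies on a local elliptic equation and on finite mass, and we need neither. \citet{franz2026} and \citet{esteban2026} obtain consistency for general characteristic kernels by changing the normalization or the displacement, and \citet{he2026} obtain it by running the Sinkhorn algorithm to convergence. We leave the fields unchanged.

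Several of our tools have earlier sources. Tweedie formulas for non-Gaussian additive noise are given by \citet{raphan2011} and \citet{torres2026}. The dissipation identity is a localized relative of the de Bruijn identity of \citet{johnson2013} for stable noise, and of the entropy computations of \citet{gentil2008} for L\'evy--Fokker--Planck equations. The growth argument used for infinite mass follows the pattern of Saint-Venant's principle \citep{toupin1965}.

\section{A Bandwidth Flow Perspective}\label{sec:perspective}

We write $B(y,R)$ for the closed ball, $B_R=B(0,R)$, and $\hat f(\xi)=\int e^{-i\xi\cdot x}f(x)\dd x$. Constants $C$ may change from line to line.

\subsection{Three drift fields}

A \emph{kernel} is an even, continuous function $k:\R^d\to(0,\infty)$ with $\int k=1$. The normalization does not affect any of the drifts. We call $k$ \emph{regular} if $k\in W^{1,1}_{\mathrm{loc}}$ and, for each $R>0$, there is a constant $C_R$ such that
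\begin{equation}\label{eq:regular}
\kappa_R(y):=(1+\|y\|)\sup_{B(y,R)}k+\int_{B(y,R)}\|\n k\|\;\le\;C_R\inf_{B(y,R)}\sqrt k
\qquad\text{for all }y\in\R^d.
\end{equation}
This condition makes the drifts well defined for all $p$ and $q$. A nonzero positive Borel measure $\mu$, possibly of infinite mass, is \emph{moderate} if $\int\kappa_R\dd\mu<\infty$ for all $R$. Its \emph{mean shift} is
\[
V_\mu=\frac{F_\mu}{k*\mu},\qquad F_\mu(x)=\int(y-x)\,k(x-y)\dd\mu(y).
\]

Let $p,q$ be probability measures. The plain mean-shift drift of \citet{deng2026} is
\[
\VMS=V_p-V_q.
\]
For the other two fields, take positive row normalizers $r^\pm$ and set
\[
A^\pm(x,y)=\frac{k(x-y)}{\sqrt{r^\pm(x)\,(k*q)(y)}},\qquad
s^+(x)=\int A^+(x,y)\dd p(y),\qquad s^-(x)=\int A^-(x,y)\dd q(y),
\]
\begin{equation}\label{eq:cross}
V(x)=s^-(x)\int A^+(x,y)\,y\dd p(y)-s^+(x)\int A^-(x,y)\,y\dd q(y).
\end{equation}
The Sinkhorn Proxy $\VSP$ has $r^+=k*p$ and $r^-=k*q$. The population form $\VDA$ of DA2 has $r^+=r^-=k*(p+q)$ \citep[Section~3.2]{gretton2026}.\footnote{This is DA2 at one temperature. Unequal batch sizes change only the row normalizers and a constant factor, which play no role below.}

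\begin{restatable}[Reweighted form]{prop}{propReweight}\label{prop:reweight}
Let $k$ be regular and let $p,q$ be probability measures. Then $p$, $q$, $\tilde p=p/\sqrt{k*q}$ and $\tilde q=q/\sqrt{k*q}$ are moderate, and the field \eqref{eq:cross} equals
\begin{equation}\label{eq:reweighted}
V=s^+s^-\,(V_{\tilde p}-V_{\tilde q}),\qquad 0<s^+s^-<\infty.
\end{equation}
The measure $\tilde q$ is \emph{translation bounded}, meaning that $\sup_a\tilde q(B(a,1))<\infty$. It is finite if $q$ has a finite moment of some order greater than $d$.
\end{restatable}

In contrast, $\tilde p$ may grow rapidly. For $k\propto\exp(-\|z\|^2/\tau)$, $q=\mathcal N(0,I)$ and $p=\mathcal N(0,\sigma^2I)$, its density is proportional to $\exp\{\frac12\|y\|^2((2+\tau)^{-1}-\sigma^{-2})\}$. Its mass is infinite as soon as $\sigma^2\ge2+\tau$.

\subsection{Self-decomposable kernels}

Let $k_t=t^{-d}k(\cdot/t)$. The kernel is \emph{self-decomposable} if, for every $t>1$, $k_t$ is the convolution of $k$ with a probability measure. For an even density this is equivalent \citep[Section~17]{sato1999} to the following representation, which is the only form we use:
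\begin{equation}\label{eq:sd}
\hat k(\xi)=\exp\Big(-\int_0^1\psi(t\xi)\frac{\dd t}{t}\Big),\qquad
\psi(\xi)=\xi^\top\Sigma\xi+\int\big(1-\cos(\xi\cdot z)\big)\,n(\mathrm dz).
\end{equation}
Here $\Sigma$ is symmetric positive semidefinite, and $n$ is a symmetric measure on $\R^d\setminus\{0\}$ with $\int\log(1+\|z\|^2)\,n(\mathrm dz)<\infty$. In particular $\hat k=e^{-\Psi}>0$, where
\[
\Psi(\xi)=\tfrac12\xi^\top\Sigma\xi+\int\big(1-\cos(\xi\cdot z)\big)\,\Pi(\mathrm dz),\qquad
\Pi(E)=\int_0^1n(E/t)\frac{\dd t}{t}.
\]
Thus $\Pi$ is the L\'evy measure of $k$.

\begin{defn}\label{def:admissible}
A kernel is \emph{admissible} if it is regular and satisfies \eqref{eq:sd} with $\psi(\xi)>0$ for all $\xi\ne0$. An admissible kernel is \emph{light-tailed} if either $n=0$, or there are $C,r>0$ and a finite measure $\varpi$ on $B_r$ such that
\begin{itemize}
\item[(T1)] $\|z\|\,\Pi(\mathrm dz)\le C\,n(\mathrm dz)+\varpi(\mathrm dz)$;
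\item[(T2)] $\mathrm dz\le C\,n(\mathrm dz)$ on $B_{2r}$;
\item[(T3)] $k(x)\le C\,k(y)$ whenever $\|x-y\|\le2r$.
\end{itemize}
\end{defn}

The condition $\psi>0$ only excludes lattice-type degeneracies, and $k$ need not be radial.

\begin{restatable}[Examples]{prop}{propExamples}\label{prop:examples}
In every dimension and at every bandwidth, the following kernels are admissible once normalized.
\begin{itemize}
\item[(i)] The Gaussian $e^{-\|z\|^2}$; the Mat\'ern kernels $\|z\|^mK_m(\|z\|)$ with $m>0$, which include the Laplace kernel $e^{-\|z\|}$; and the hyperbolic kernels $\exp(-\sqrt{a^2+\|z\|^2})$ with $a>0$. These are also light-tailed.
\item[(ii)] The inverse multiquadrics $(1+\|z\|^2)^{-\beta}$ with $\beta>d/2$ and $\beta\ge1$, which include the Cauchy kernel $\beta=(d+1)/2$; and the stretched exponentials $e^{-\|z\|^\alpha}$ with $0<\alpha<1$.
\item[(iii)] Products of admissible kernels acting on disjoint blocks of coordinates.
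\end{itemize}
\end{restatable}

\subsection{The mean shift as a bandwidth velocity}

We first describe the idea informally. Differentiating in the bandwidth gives the continuity equation
\[
\partial_t(k_t*\mu)\big|_{t=1}=\n\cdot\big((k*\mu)\,V_\mu\big).
\]
If $V_\mu=V_\nu$, the two smoothed densities are transported by the same field, so any $f$-divergence between them is stationary at $t=1$. For a self-decomposable kernel, increasing $t$ also adds noise, which should strictly reduce the divergence unless the densities are proportional. Since our measures may have infinite mass, we need a local version of this argument.

For smooth $f$, define a nonlocal Laplacian and, when $k$ is light-tailed, a nonlocal gradient:
\begin{align*}
Lf(x)&=\n\cdot(\Sigma\n f)(x)+\frac12\int\big[f(x+z)+f(x-z)-2f(x)\big]\,n(\mathrm dz),\\
Gf(x)&=\Sigma\n f(x)+\frac12\int z\,\big[f(x+z)-f(x-z)\big]\,\Pi(\mathrm dz).
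\end{align*}
Their Fourier multipliers are $-\psi$ and $i\n\Psi$. Since $\xi\cdot\n\Psi=\psi$, we have $\n\cdot G=L$ on $C_c^\infty(\R^d)$.

\begin{restatable}[Nonlocal Tweedie formula]{prop}{propTweedie}\label{prop:tweedie}
Let $k$ be admissible, let $\mu$ be moderate, and let $\rho$ be a smooth probability density supported in $B_1$. Then
\[
\n\cdot(F_\mu*\rho)=L(k*\mu*\rho).
\]
If $k$ is light-tailed, then also $F_\mu*\rho=G(k*\mu*\rho)$. The integrals defining the right-hand sides converge absolutely at every point.
\end{restatable}

Given moderate measures $\mu$ and $\nu$, set
\begin{equation}\label{eq:notation}
u=k*\mu,\qquad v=k*\nu,\qquad w=u+v,\qquad h=v/w,\qquad \Phi=wh^2\le v.
\end{equation}
Define the dissipation $D$, the transport flux $Q$ and the source $S$ by
\begin{align}
D(x)&=2w(x)\,\n h(x)^\top\Sigma\n h(x)+\int w(x+z)\big(h(x+z)-h(x)\big)^2\,n(\mathrm dz),\label{eq:D}\\
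Q&=2hF_\nu-h^2(F_\mu+F_\nu)=hF_\nu-h\,\frac{uv}{w}\,(V_\mu-V_\nu),\label{eq:Q}\\
S&=2\n h\cdot\big(F_\nu-h(F_\mu+F_\nu)\big)=-2\,\frac{uv}{w}\,\n h\cdot(V_\mu-V_\nu).\label{eq:S}
\end{align}

\begin{restatable}[Local dissipation]{prop}{propDissipation}\label{prop:dissipation}
Let $k$ be admissible, and let $\mu,\nu$ be moderate with $\nu$ translation bounded. There is a Radon measure $\sD\ge D(x)\dd x$ such that
\begin{equation}\label{eq:balance}
\int\chi\dd\sD=\int\Phi\,L\chi+\int Q\cdot\n\chi+\int\chi S
\qquad\text{for all }\chi\in C_c^\infty(\R^d).
\end{equation}
If $k$ is light-tailed, there is also a finite, compactly supported measure $\varpi'$, depending only on $k$, such that
\begin{equation}\label{eq:flux}
\int\chi\dd\sD\le\int\big(\|\n\chi\|*\varpi'\big)\dd\sD+\int\chi S
\qquad\text{for all }\chi\in C_c^\infty(\R^d).
\end{equation}
\end{restatable}

\section{Consistency of the Drift Fields}\label{sec:consistency}

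\subsection{The main result}

\begin{restatable}[Consistency]{thm}{thmConsistency}\label{thm:consistency}
Let $k$ be admissible, and let $p,q$ be any Borel probability measures on $\R^d$.
\begin{itemize}
\item[(a)] If $k$ is light-tailed, in particular Gaussian, Laplace, Mat\'ern or hyperbolic, then
\[
\VSP\equiv0\iff\VDA\equiv0\iff p=q.
\]
\item[(b)] For every admissible $k$, the same equivalences hold when $\tilde q$ is finite, and hence when $q$ has a finite moment of order greater than $d$. Nothing is assumed of $p$.
\item[(c)] For every admissible $k$, $\VMS\equiv0$ if and only if $p=q$.
\end{itemize}
\end{restatable}

Part (a) contains the consistency theorem of \citet{gretton2026}, and covers DA2 with the Laplace kernel for which it was designed. The condition in (b) holds for every Lipschitz generator with Gaussian input. Part (c) extends the identifiability theorems of \citet{lee2026} beyond the companion-elliptic class. All three parts follow from the next statement.

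\begin{restatable}[Rigidity of the mean shift]{thm}{thmRigidity}\label{thm:rigidity}
Let $k$ be admissible, and let $\mu,\nu$ be moderate measures with $V_\mu\equiv V_\nu$. Assume either that $\nu$ is finite, or that $k$ is light-tailed and $\nu$ is translation bounded. Then $\mu=c\,\nu$ for some $c>0$.
\end{restatable}

The proof is in Appendix~\ref{app:main}. When $V_\mu=V_\nu$, we have $S=0$, and the remaining terms in \eqref{eq:balance} are controlled by $\nu$ alone. This is why the growth of $\tilde p$ is harmless. If $\nu$ is finite, letting $\chi$ tend to $1$ gives $\sD=0$. If $\nu$ is only translation bounded, \eqref{eq:balance} gives $\sD(B_R)=O(R^d)$. Inequality \eqref{eq:flux} then bounds the dissipation in a ball by the dissipation in a surrounding shell of fixed width. This forces exponential growth, unless $\sD=0$.

\subsection{A characteristic kernel is not enough}

A positive definite kernel is \emph{characteristic} if $p\mapsto k*p$ is injective on probability measures. This property supplies the last step of the Gaussian proof of \citet{gretton2026}, and it is the hypothesis used for the modified fields of \citet{franz2026} and \citet{esteban2026}. It does not suffice for the original fields.

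\begin{restatable}[Inconsistency]{prop}{propCharacteristic}\label{prop:characteristic}
For every $d\ge1$ there is a regular kernel that is smooth, radial, positive definite and characteristic, and for which each of $\VMS$, $\VSP$ and $\VDA$ vanishes identically for some pair $p\ne q$. These pairs have everywhere positive densities and finite second moments.
\end{restatable}

The construction, in Appendix~\ref{app:counter}, gives two priors with the same linear posterior mean. Priors with linear posterior means in location models were studied by \citet{diaconis1985}.

\section{Extensions}\label{sec:extensions}

\subsection{Zero training loss}

The population value of the training loss is $\int\|V_{p,q}\|^2\dd q$, which sees the drift only on the support of $q$. Some condition on $q$ is therefore needed: if $q=\delta_0$ and $p$ is symmetric, the loss is zero. \citet{kazanskii2026} used analyticity to show that the Gaussian mean-shift drift need only vanish on an open set. The same idea combines with Theorem~\ref{thm:consistency}.

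\begin{restatable}[Zero loss]{cor}{corLoss}\label{cor:loss}
Let $k$ be a Gaussian, hyperbolic or inverse multiquadric kernel from Proposition~\ref{prop:examples}. In the last case, assume that $\tilde q$ is finite. If $q$ is not singular with respect to Lebesgue measure, then for each of the three drifts, $\int\|V_{p,q}\|^2\dd q=0$ if and only if $p=q$.
\end{restatable}

\paragraph{An example with the Laplace kernel.}
The Laplace kernel is the limit of the hyperbolic kernels as $a\downarrow0$, but Corollary~\ref{cor:loss} fails for it. Let $d=1$, $k\propto e^{-|z|}$, and
\begin{equation}\label{eq:toy}
\mu=e^{-|y|}\dd y,\qquad \nu=\sinh(1-|y|)\,\one_{[-1,1]}(y)\dd y+\tfrac12(\delta_{-1}+\delta_1).
\end{equation}
We check in Appendix~\ref{app:counter} that $V_\mu(x)=V_\nu(x)=-x/2$ on $[-1,1]$. We deduce that each of the three drifts has zero loss at some pair $p\ne q$ with $q$ not singular.

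\subsection{Stability}

The dissipation identity also applies when the drift is not zero. The next bound covers the Laplace, hyperbolic and inverse multiquadric kernels, for every $R>0$.

\begin{restatable}[Stability]{prop}{propStability}\label{prop:stability}
Let $k$ be admissible, with $\log k$ being $\ell$-Lipschitz, and suppose that $n(\mathrm dz)\ge n_R\dd z$ on $B_{2R}$ for some $n_R>0$. For probability measures $p,q$, set $I=\int\min(k*p,k*q)\,\|\VMS\|\dd x$. Then
\[
\|k*p-k*q\|_{L^1}\le4\Big(\frac{2\ell I}{n_R\,|B_R|}\Big)^{1/2}+4\int_{\|x\|>R}(k*p+k*q)\dd x .
\]
\end{restatable}

For Mat\'ern kernels, the stability inequality of \citet{lee2026} involves a derivative of the drift, but only on a bounded region. Proposition~\ref{prop:stability} uses only values of the drift, but averages them over $\R^d$. The two bounds are complementary.

\paragraph{Scope.}
Our results concern population fields at a single bandwidth. They do not address convergence of training, or sums of drifts over several temperatures. We do not know whether finiteness of $\tilde q$ can be dropped from Theorem~\ref{thm:consistency}(b) for kernels that are not light-tailed.

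\appendix

\section{Reweighted form of the drift}

We first record a fact used throughout. If $\mu$ is moderate, then $k*\mu$ and $F_\mu$ are finite and continuous, by dominated convergence. Moreover $k*\mu>0$, and $k*\mu\in W^{1,1}_{\mathrm{loc}}$ by Fubini's theorem and the second term of $\kappa_R$.

\propReweight*
\begin{proof}
By \eqref{eq:regular}, $k\le C_1\sqrt k$. So $k$ and every $\kappa_R$ are bounded, and all nonzero finite measures are moderate. For $R$ large enough that $q(B_R)\ge\frac14$, we have $(k*q)(y)\ge\frac14\inf_{B(y,R)}k$, and hence $\kappa_R/\sqrt{k*q}\le2C_R$. As $\kappa_R$ increases with $R$, both $\tilde p$ and $\tilde q$ are moderate.

Next, $s^+=(k*\tilde p)/\sqrt{r^+}$ and $\int A^+(x,y)\,y\dd p(y)=s^+(x)\,(x+V_{\tilde p}(x))$. The same formulas hold with $s^-,r^-,A^-,q,\tilde q$. Substitution in \eqref{eq:cross} gives \eqref{eq:reweighted}.

Let $E$ be a ball of radius one or a unit cube. On $E$ we have $k*q\ge c\,q(E)$, where $c>0$ depends only on $k$. Hence $\tilde q(E)\le\sqrt{q(E)/c}$, which proves translation boundedness. Summing over the cubes $E_j=j+[0,1)^d$, $j\in\mathbb Z^d$, and using the Cauchy--Schwarz inequality,
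\[
\tilde q(\R^d)^2\le c^{-1}\sum_j(1+\|j\|)^{\gamma}q(E_j)\;\sum_j(1+\|j\|)^{-\gamma}.
\]
This is finite if $q$ has a finite moment of order $\gamma>d$.
\end{proof}

\section{Details of the dissipation identity}

We use the following case of \citet[Theorem~25.3]{sato1999}: for $g(z)=\max(1,\|z\|)$ or $g(z)=e^{c\|z\|}$, an infinitely divisible law integrates $g$ if and only if its L\'evy measure integrates $g$ on $\{\|z\|>1\}$. For a light-tailed kernel, (T1) therefore gives
\begin{equation}\label{eq:moment}
\int\min(\|z\|,\|z\|^2)\,\Pi(\mathrm dz)<\infty,\qquad\int\|z\|\,k(z)\dd z<\infty.
\end{equation}

\subsection{The nonlocal Tweedie formula}

\propTweedie*
\begin{proof}
First let $\mu=\delta_0$, and let $\rho\in C_c^\infty$ be arbitrary. Put $f=k*\rho$ and $H=F_{\delta_0}*\rho=-(zk)*\rho$. Fourier inversion gives
\[
\int\rho(x-tz)\,k(z)\dd z=(2\pi)^{-d}\int e^{i\xi\cdot x}\hat\rho(\xi)\,\hat k(t\xi)\dd\xi.
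\]
By \eqref{eq:sd}, $\partial_t\hat k(t\xi)=-t^{-1}\psi(t\xi)\hat k(t\xi)$. Since $\psi(\xi)\le C(1+\|\xi\|^2)$ and $\rho\in C_c^\infty$, both sides can be differentiated under the integral at $t=1$. The result is
\begin{equation}\label{eq:kernelTweedie}
\n\cdot H=Lf.
\end{equation}
If $k$ is light-tailed, \eqref{eq:moment} shows that $zk$ is integrable and that $\n\Psi(\xi)=\Sigma\xi+\int z\sin(\xi\cdot z)\,\Pi(\mathrm dz)$. Then $\hat H=-i\hat\rho\,\n\hat k=i\hat f\,\n\Psi$, so $H=Gf$.

Now let $\mu$ and $\rho$ be as in the statement. We evaluate these identities at $x-y$ and integrate against $\mu(\mathrm dy)$. For $\|x\|\le R$, each derivative of $f$ and of $H$, including order zero, is bounded on $B(x-y,1)$ by a multiple of $\kappa_{R+2}(y)$. So derivatives, and the parts of $L$ and $G$ with $\|z\|\le1$, commute with integration against $\mu$. For the large jumps, \eqref{eq:kernelTweedie} expresses the nonnegative quantity
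\[
\int_{\|z\|>1}f(x-y+z)\,n(\mathrm dz)
\]
as a sum of the terms just bounded. It is therefore at most $C\kappa_{R+2}(y)$, and Tonelli's theorem applies. By (T1), $\int_{\|z\|>1}\|z\|f(x-y+z)\,\Pi(\mathrm dz)\le C\kappa_{R+r+2}(y)$ as well, so Fubini's theorem applies to $G$.
\end{proof}

Evaluating \eqref{eq:kernelTweedie} at $x=0$, with $\rho(z)=\varphi(-z)$, also gives
\begin{equation}\label{eq:stein}
\int z\cdot\n\varphi(z)\,k(z)\dd z=\int L\varphi(z)\,k(z)\dd z\qquad\text{for all }\varphi\in C_c^\infty(\R^d).
\end{equation}

\subsection{Local dissipation}

\propDissipation*
\begin{proof}
For $0<\delta\le1$, let $\rho_\delta$ be a smooth probability density supported in $B_\delta$. Convolve $u,v,F_\mu,F_\nu$ with $\rho_\delta$, and define $w^\delta,h^\delta,\Phi^\delta,D^\delta,Q^\delta,S^\delta$ from the results, using the first expression in each of \eqref{eq:notation}--\eqref{eq:S}. Put $N(R)=\sup_a\nu(B(a,R))<\infty$. As $k$ and $k*\rho_\delta$ are probability densities,
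\begin{equation}\label{eq:localmass}
\int_{B(a,R)}v\le N(R),\qquad\int_{B(a,R)}v^\delta\le N(R)\qquad\text{for all }a\in\R^d.
\end{equation}
Also $\nu*\rho_\delta$ is bounded, so the smooth function $\Phi^\delta\le v^\delta$ is bounded. We omit the superscript $\delta$ in Steps 1 and 2.

\medskip\noindent\textbf{Step 1: the identity for fixed $\delta$.}
Fix $x$, and consider the nonnegative function
\[
b_x(y)=w(y)\big(h(y)-h(x)\big)^2=\Phi(y)-2h(x)\,v(y)+h(x)^2\,w(y).
\]
At $y=x$ its value and gradient vanish, and its Hessian is $2w\,\n h\n h^\top$. Since $n$ is symmetric, $(Lb_x)(x)=D(x)$. Applying $L$ to the second expression for $b_x$ and using Proposition~\ref{prop:tweedie},
\[
D=L\Phi-2h\,\n\cdot F_\nu+h^2\,\n\cdot(F_\mu+F_\nu)=L\Phi-\n\cdot Q+S.
\]
Because $\Phi$ is smooth and bounded, Fubini's theorem gives $\int\chi L\Phi=\int\Phi L\chi$. Hence
\begin{equation}\label{eq:balanceDelta}
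\int\chi D=\int\Phi\,L\chi+\int Q\cdot\n\chi+\int\chi S.
\end{equation}

\medskip\noindent\textbf{Step 2: the dissipation controls the flux.}
Let $k$ be light-tailed. Applying $G$ to both expressions for $b_x$ gives
\[
J(x):=\int z\,b_x(x+z)\,\Pi(\mathrm dz)=G\Phi(x)-Q(x).
\]
By \eqref{eq:moment} and Fubini's theorem, $\int\n\chi\cdot G\Phi=-\int\Phi\,\n\cdot G\chi=-\int\Phi L\chi$. So \eqref{eq:balanceDelta} becomes
\begin{equation}\label{eq:divJ}
\int\chi D=-\int\n\chi\cdot J+\int\chi S.
\end{equation}
If $n=0$, then $J=0$ and we take $\varpi'=0$. Otherwise, (T1) gives
\[
\|J(x)\|\le C\,D(x)+\int b_x(x+z)\,\varpi(\mathrm dz).
\]
Let $\|z\|\le r$ and $y\in B(x,r)$. Since $w$ is the convolution of $k$ with a positive measure, (T3) gives $w(x+z)\le Cw(y)$. Inserting $h(y)$ between $h(x+z)$ and $h(x)$, we get
\[
b_x(x+z)\le2C\big(b_x(y)+b_{x+z}(y)\big).
\]
Average over $y\in B(x,r)$. Both $y-x$ and $y-x-z$ lie in $B_{2r}$, so (T2) yields
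\[
b_x(x+z)\le2C^2|B_r|^{-1}\big(D(x)+D(x+z)\big).
\]
Thus $\|J(x)\|\le\int D(x+z)\,\varpi'(\mathrm dz)$, where $\varpi'$ is a combination of $\varpi$ and the point mass at $0$, with coefficients depending only on $k$. With \eqref{eq:divJ}, this gives
\begin{equation}\label{eq:fluxDelta}
\int\chi D\le\int\big(\|\n\chi\|*\varpi'\big)\,D+\int\chi S.
\end{equation}

\medskip\noindent\textbf{Step 3: the limit $\delta\downarrow0$.}
The functions $u^\delta,v^\delta,F^\delta_\mu,F^\delta_\nu$ converge locally uniformly, $\n u^\delta$ and $\n v^\delta$ converge in $L^1_{\mathrm{loc}}$, and $w$ is locally bounded away from zero. Hence $h^\delta,\Phi^\delta,Q^\delta$ converge locally uniformly, while $\n h^\delta\to\n h$ and $S^\delta\to S$ in $L^1_{\mathrm{loc}}$.

The only part of $\int\Phi^\delta L\chi$ not confined to a compact set is
\[
\int_{\|z\|>1}\Big(\int\Phi^\delta(x)\,\chi(x+z)\dd x\Big)\,n(\mathrm dz).
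\]
The inner integral converges for each $z$. By \eqref{eq:localmass} it is bounded uniformly in $z$ and $\delta$, and $n$ is finite on $\{\|z\|>1\}$. So the right side of \eqref{eq:balanceDelta} converges to that of \eqref{eq:balance}.

The positive measures $D^\delta\dd x$ thus converge as distributions. They therefore converge, against every continuous function of compact support, to a Radon measure $\sD$ satisfying \eqref{eq:balance}. Passing to the limit in \eqref{eq:fluxDelta} gives \eqref{eq:flux}. Finally, Fatou's lemma, along a sequence for which $\n h^\delta\to\n h$ almost everywhere, gives $\sD\ge D\dd x$.
\end{proof}

\section{Rigidity and consistency}\label{app:main}

The first lemma is trivial when $k$ has a finite first moment. It is needed for kernels such as the Cauchy kernel.

\begin{lem}\label{lem:tail}
If $k$ is admissible, then $\sup_yR^{-1}\int_{B(y,2R)}\|z\|\,k(z)\dd z\to0$ as $R\to\infty$.
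\end{lem}
\begin{proof}
Let $\omega(R)=R^{-2}\|\Sigma\|+\int\min(1,\|z\|^2/R^2)\,n(\mathrm dz)$, which tends to $0$. By Taylor's formula,
\begin{equation}\label{eq:omega}
|\varphi|\le C\ \text{ and }\ \|\n^2\varphi\|\le CR^{-2}\quad\Longrightarrow\quad|L\varphi|\le C'\omega(R).
\end{equation}
Write $\langle z\rangle=(1+\|z\|^2)^{1/2}$, a $1$-Lipschitz function. Fix a smooth nondecreasing $g:\R\to\R$ that is constant on $(-\infty,-3]$, zero on $[3,\infty)$, and has $g'\ge1$ on $[-2,2]$. The function $\varphi(z)=g(\langle z/R\rangle-\langle y/R\rangle)$ lies in $C_c^\infty$ and satisfies the hypothesis of \eqref{eq:omega} uniformly in $y$. Moreover,
\[
z\cdot\n\varphi(z)=g'\big(\langle z/R\rangle-\langle y/R\rangle\big)\,\frac{\|z/R\|^2}{\langle z/R\rangle}
\]
is nonnegative, and is at least $\|z\|/(2R)$ on $B(y,2R)\setminus B_R$. By \eqref{eq:stein},
\[
\frac1R\int_{B(y,2R)}\|z\|\,k(z)\dd z\le2C'\omega(R)+\int\min(1,\|z\|/R)\,k(z)\dd z\longrightarrow0.\qedhere
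\]
\end{proof}

\begin{lem}\label{lem:global}
In the setting of Proposition~\ref{prop:dissipation}, suppose that $\nu$ is finite and $\int\frac{uv}{w}\|V_\mu-V_\nu\|<\infty$. Then $\int D\le\int|S|$.
\end{lem}
\begin{proof}
Fix a smooth $\chi$ with $\one_{B_1}\le\chi\le\one_{B_2}$, and apply \eqref{eq:balance} to $\chi_R=\chi(\cdot/R)$. By \eqref{eq:omega} and $\Phi\le v$, we have $|\int\Phi L\chi_R|\le C\omega(R)\,\nu(\R^d)\to0$. By \eqref{eq:Q} and Lemma~\ref{lem:tail},
\[
\Big|\int Q\cdot\n\chi_R\Big|\le\frac CR\,\nu(\R^d)\sup_y\int_{B(y,2R)}\|z\|\,k(z)\dd z+\frac CR\int\frac{uv}{w}\|V_\mu-V_\nu\|\longrightarrow0.
\]
Hence $\int_{B_R}D\le\int|S|+o(1)$ as $R\to\infty$.
\end{proof}

\thmRigidity*
\begin{proof}
In both cases $\nu$ is translation bounded, so Proposition~\ref{prop:dissipation} applies, with $S=0$ and $Q=hF_\nu$.

\medskip\noindent\textbf{Step 1: $D=0$ almost everywhere.}
If $\nu$ is finite, this is Lemma~\ref{lem:global}. Suppose instead that $k$ is light-tailed, and put $e(R)=\sD(B_R)$.

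Fix a smooth $\chi$ with $\one_{B_1}\le\chi\le\one_{B_2}$, and let $\chi_a=\chi(\cdot-a)$. Then
\[
|L\chi_a(x)|\le C\,\one_{B(a,3)}(x)+\int_{\|z\|>1}\chi_a(x+z)\,n(\mathrm dz),
\]
so $\int v\,|L\chi_a|\le CN(3)$ by \eqref{eq:localmass}. Also $\int_{B(a,2)}\|F_\nu\|\le N(2)\int\|z\|k$, which is finite by \eqref{eq:moment}. Now \eqref{eq:balance} gives $\sup_a\sD(B(a,1))<\infty$. Hence $e(R)=O(R^d)$ as $R\to\infty$.

Choose $r$ such that $\varpi'$ is supported in $B_r$, and set $\lambda=2r+2$. Given $R>0$, take a smooth $\chi$ with $\one_{B_{R+r+1}}\le\chi\le\one_{B_{R+r+2}}$ and $\|\n\chi\|\le2$. The function $\|\n\chi\|*\varpi'$ is bounded by $M=2\varpi'(\R^d)$ and vanishes outside $B_{R+\lambda}\setminus B_R$. By \eqref{eq:flux},
\[
e(R)\le M\big(e(R+\lambda)-e(R)\big).
\]
Iterating gives $e(R)\le(M/(1+M))^j\,e(R+j\lambda)$ for all $j$. The right side tends to $0$ as $j\to\infty$. So $\sD=0$, and $D=0$ almost everywhere.

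\medskip\noindent\textbf{Step 2: $h$ is constant.}
Let $P=\{z:h(\cdot+z)=h\}$. Since $h$ is continuous, $P$ is a closed subgroup of $\R^d$. The first term of \eqref{eq:D} gives $\Sigma\n h=0$ almost everywhere. As $h\in W^{1,1}_{\mathrm{loc}}$, the range of $\Sigma$ lies in $P$. The second term gives, for almost every $x$, that $h(x+z)=h(x)$ for $n$-almost every $z$. By continuity, the support of $n$ lies in $P$.

If $P$ were a proper closed subgroup, there would be $\xi\ne0$ with $\xi\cdot z\in2\pi\mathbb Z$ for all $z\in P$. Then $\Sigma\xi=0$ and $\psi(\xi)=0$, contrary to admissibility. So $h$ is constant, and $u=cv$ for some $c>0$.

\medskip\noindent\textbf{Step 3: deconvolution.}
For every $a$,
\[
|B_1|\,\big(\min\nolimits_{B_2}k\big)\,\mu(B(a,1))\le\int_{B(a,1)}u=c\int_{B(a,1)}v\le c\,N(1),
\]
so $\mu$ is translation bounded too. For $\rho\in C_c^\infty$, the function $f=(\mu-c\nu)*\rho$ is therefore bounded, and $k*f=(u-cv)*\rho=0$. Wiener's theorem \citep[Chapter~9]{rudin1991} states that the translates of an integrable function with nowhere vanishing Fourier transform span a dense subspace of $L^1$. Since $\hat k>0$, it follows that $f=0$. As $\rho$ was arbitrary, $\mu=c\nu$.
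\end{proof}

\thmConsistency*
\begin{proof}
If $p=q$, then $\tilde p=\tilde q$ and all three fields vanish, by \eqref{eq:reweighted}. Conversely, suppose that $\VSP\equiv0$ or $\VDA\equiv0$. By Proposition~\ref{prop:reweight}, $V_{\tilde p}\equiv V_{\tilde q}$, both measures are moderate, and $\tilde q$ is translation bounded. Under the hypothesis of (a) or of (b), Theorem~\ref{thm:rigidity} gives $\tilde p=c\,\tilde q$. Multiplying by $\sqrt{k*q}$ gives $p=cq$, and comparing masses gives $c=1$. For (c), apply Theorem~\ref{thm:rigidity} to the finite measures $p$ and $q$.
\end{proof}

\section{Examples of admissible kernels}\label{app:examples}

A positive random variable $T$ is a \emph{generalized gamma convolution} (GGC) if
\begin{equation}\label{eq:ggc}
\E\,e^{-\lambda T}=\exp\Big(-b\lambda-\int_{(0,\infty)}\log(1+\lambda/c)\,U(\mathrm dc)\Big),\qquad\lambda\ge0,
\end{equation}
for some $b\ge0$ and some positive measure $U$. We use three published facts about hyperbolically completely monotone (HCM) functions. Every HCM probability density is the density of a GGC \citep[Theorem~5.1.2]{bondesson1992}. The HCM class contains $t^\gamma e^{-c_1t-c_2/t}$ for $\gamma\in\R$ and $c_1,c_2\ge0$, and is closed under $f(t)\mapsto t^\gamma f(c/t)$ for $c>0$ \citep[Chapter~5]{bondesson1992}. The positive stable density $f_\sigma$, with Laplace transform $e^{-\lambda^\sigma}$, is HCM for $0<\sigma\le1/2$ \citep{bosch2016}.

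\propExamples*
\begin{proof}
Definition~\ref{def:admissible} is invariant under dilations, so we take the kernels as written.

\medskip\noindent\textbf{Regularity.}
The kernels in (i) and (ii) are continuous, radially decreasing, and smooth away from $0$. Each line splits into two half-lines on which $k$ is monotone. Integrating along coordinate lines gives $k\in W^{1,1}_{\mathrm{loc}}$ and $\int_{B(y,R)}\|\n k\|\le C_R\sup_{B(y,R)}k$. For the Gaussian, \eqref{eq:regular} then follows because $(1+t)\exp\{-(t-R)^2+(t+R)^2/2\}$ is bounded for $t\ge0$. For the other kernels, $\n\log k$ is bounded outside $B_1$, so $\sup_{B(y,R)}k\le C_R\inf_{B(y,R)}k$. This gives (T3), and reduces \eqref{eq:regular} to boundedness of $(1+\|y\|)\sqrt{k(y)}$, which holds in each case.

\medskip\noindent\textbf{Self-decomposability.}
The Gaussian satisfies \eqref{eq:sd} with $n=0$ and $\Sigma=I/2$, so it is admissible and light-tailed. Let $g_t(z)=(4\pi t)^{-d/2}e^{-\|z\|^2/(4t)}$. Each of the other kernels is a mixture $\E\,g_T$, where the density of $T$ is proportional to
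\[
t^{m+d/2-1}e^{-t},\qquad t^{(d-1)/2}e^{-t-a^2/(4t)},\qquad t^{d/2-\beta-1}e^{-1/(4t)},\qquad t^{d/2-2}f_{\alpha/2}\big(1/(4t)\big)
\]
in the Mat\'ern, hyperbolic, inverse multiquadric and stretched exponential cases respectively. The first two come from $\varrho^mK_m(\varrho)\propto\int_0^\infty t^{m-1}e^{-t-\varrho^2/(4t)}\dd t$, the third from the gamma integral, and the last from the definition of $f_{\alpha/2}$. All four densities are HCM. So \eqref{eq:ggc} holds, with $U\ne0$ because $T$ is not constant, and $\hat k(\xi)=\E\,e^{-\|\xi\|^2T}$.

Let $Y_c=\int_0^\infty e^{-ct}g_t\dd t$, so that $\hat Y_c(\xi)=(c+\|\xi\|^2)^{-1}$. Then
\[
-\xi\cdot\n\log\hat k(\xi)=2b\|\xi\|^2+2\int\frac{\|\xi\|^2}{c+\|\xi\|^2}\,U(\mathrm dc),
\]
which is positive for $\xi\ne0$. Integrating along rays gives \eqref{eq:sd}, with
\begin{equation}\label{eq:nThorin}
\Sigma=2bI,\qquad n(\mathrm dz)=2\Big(\int cY_c(z)\,U(\mathrm dc)\Big)\dd z.
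\end{equation}
Frullani's formula $\log(1+\lambda/c)=\int_0^\infty(1-e^{-\lambda t})e^{-ct}t^{-1}\dd t$ shows that the L\'evy measure $\Pi$ of $k$ has density $\iint t^{-1}e^{-ct}g_t(z)\dd t\,U(\mathrm dc)$. The integrability condition on $n$ is equivalent to $\int\min(1,\|z\|^2)\dd\Pi<\infty$, and so it holds. Thus $k$ is admissible. The density in \eqref{eq:nThorin} is positive and radially decreasing, so (T2) holds for every $r$.

\medskip\noindent\textbf{Condition (T1).}
In the Mat\'ern and hyperbolic cases, $\E\,e^{cT}<\infty$ for all $c<1$. The L\'evy density of $T$ is $t^{-1}\int e^{-ct}U(\mathrm dc)$, so the moment criterion quoted before \eqref{eq:moment} forces $U((0,1))=0$. Since $\n g_t=-zg_t/(2t)$,
\[
\|z\|\,\Pi(\mathrm dz)=2\Big(\int\|\n Y_c(z)\|\,U(\mathrm dc)\Big)\dd z.
\]
Away from the origin $\Delta Y_c=cY_c$, and $\Delta g_t=\big(\frac{\|z\|^2}{4t^2}-\frac d{2t}\big)g_t$. The Cauchy--Schwarz inequality therefore gives
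\[
\|\n Y_c\|^2\le Y_c\int_0^\infty\frac{\|z\|^2}{4t^2}e^{-ct}g_t\dd t=Y_c\Big(cY_c+\frac d{\|z\|}\|\n Y_c\|\Big).
\]
Hence $\|\n Y_c\|\le(\sqrt c+d/\|z\|)\,Y_c$, which is at most $(d+1)\,cY_c$ when $c\ge1$ and $\|z\|\ge1/c$. For smaller $z$, the divergence theorem gives $\int_{\|z\|=\varrho}\|\n Y_c\|=\int_{\|z\|>\varrho}cY_c\le1$ for every $\varrho>0$, so that $\int_{B_{1/c}}\|\n Y_c\|\le1/c$. Thus (T1) holds with $C=d+1$, $r=1$ and
\[
\varpi(\mathrm dz)=2\Big(\int\one_{B_{1/c}}(z)\,\|\n Y_c(z)\|\,U(\mathrm dc)\Big)\dd z.
\]
The mass of $\varpi$ is at most $2\int_{[1,\infty)}c^{-1}U(\mathrm dc)$, which is finite by \eqref{eq:ggc} at $\lambda=1$.

\medskip\noindent\textbf{Products.}
If $k(z)=k^{(1)}(z_1)\,k^{(2)}(z_2)$, then \eqref{eq:sd} holds with $\psi(\xi)=\psi^{(1)}(\xi_1)+\psi^{(2)}(\xi_2)$. Since $B(y,R)\subset B(y_1,R)\times B(y_2,R)$, we have $\kappa_R(y)\le C_R\,\kappa^{(1)}_R(y_1)\,\kappa^{(2)}_R(y_2)$, and \eqref{eq:regular} follows from the same condition for the factors.
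\end{proof}

\section{Counterexamples}\label{app:counter}

The following lemma transfers counterexamples from the mean-shift drift to the other two drifts.

\begin{lem}\label{lem:transfer}
Let $k$ be regular, and let $\mu,\nu$ be nonzero finite measures. There is a bounded positive function $f$ such that the probability measures $p\propto f\mu$ and $q\propto f\nu$ satisfy $\tilde p\propto\mu$ and $\tilde q\propto\nu$. If $\mu$ and $\nu$ are not proportional, then $p\ne q$.
\end{lem}
\begin{proof}
The map $\mathcal Tf=\sqrt{k*(f\nu)}$ preserves order. The constant $M=\|k\|_\infty\nu(\R^d)$ satisfies $\mathcal TM\le M$. Take a ball $B$ with $\nu(B)>0$, and let $\varepsilon=\nu(B)\min_{x,y\in B}k(x-y)\le M$. Then $\mathcal T(\varepsilon\one_B)\ge\varepsilon\one_B$. So the iterates $\mathcal T^jM$ decrease to a limit $f\ge\varepsilon\one_B$. By dominated convergence $f=\mathcal Tf$, and in particular $f>0$ everywhere. For $q\propto f\nu$ we get $\sqrt{k*q}\propto f$, and the claims follow.
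\end{proof}

\propCharacteristic*
\begin{proof}
Let $\varphi\in C_c^\infty(\R^d)$ be radial, positive on $\{\|\xi\|<1/2\}$ and zero elsewhere. Its inverse Fourier transform $\check\varphi$ is a real Schwartz function. Let $k_0(z)=(1+\|z\|^2)^{-(d+3)/2}$, whose Fourier transform is positive by Proposition~\ref{prop:examples}. Define the probability density $f_1\propto k_0*\check\varphi^2$. Then $C^{-1}k_0\le f_1\le Ck_0$ and $\|\n f_1\|\le Ck_0$. Moreover, $\hat f_1\propto\hat k_0\cdot(\varphi*\varphi)$ is positive for $\|\xi\|<1$ and zero elsewhere.

Let $f_2$ be the radial Schwartz function with
\[
\hat f_2(\xi)=\varepsilon\exp\Big(-\|\xi\|^2-\frac1{\|\xi\|^2-1}\Big)\one_{\{\|\xi\|>1\}},
\]
where $\varepsilon>0$ is small enough that $|f_2|\le f_1/2$. Put $k=f_1+f_2$. This is a smooth radial probability density, comparable to $k_0$ and with $\|\n k\|\le Ck_0$, so it is regular. Its Fourier transform is nonnegative and vanishes only on the unit sphere. Hence $k$ is positive definite. It is characteristic, since $k*p=k*q$ forces $\hat p=\hat q$ on a dense set, and so everywhere \citep[see also][Theorem~9]{sriperumbudur2010}.

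A moderate measure $\mu$ has $V_\mu(x)=-x/2$ exactly when
\begin{equation}\label{eq:half}
\int(2y-x)\,k(x-y)\dd\mu(y)=0.
\end{equation}
This holds for $\mu=k(y)\dd y$, by the substitution $y\mapsto x-y$. For $\nu=f_1(y)\dd y$, the same substitution removes the contribution of $f_1(x-y)$. What remains is
\[
\int\big(x-2(x-y)\big)f_2(x-y)f_1(y)\dd y=x\,(f_2*f_1)(x)-2\big((zf_2)*f_1\big)(x).
\]
Both convolutions are zero, because $\hat f_2$ and $\n\hat f_2$ vanish on the support of $\hat f_1$. So $\mu\ne\nu$ are probability measures with $V_\mu\equiv V_\nu$, which settles the mean-shift drift. Lemma~\ref{lem:transfer} and \eqref{eq:reweighted} settle the other two. All the resulting densities are positive and bounded by multiples of $k_0$, so their second moments are finite.
\end{proof}

\paragraph{The Laplace example.}
For the measures in \eqref{eq:toy}, $\mu$ satisfies \eqref{eq:half} at every $x$, as above. Since $\nu$ is symmetric, it suffices to check \eqref{eq:half} for $\nu$ when $0\le x\le1$. We use the unnormalized kernel $e^{-|z|}$. Direct integration gives
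\begin{align*}
\int_0^1(2y-x)\,e^{-|x-y|}e^{-y}\dd y&=\tfrac12(1+x)e^{-x}-\tfrac12(3-x)e^{x-2},\\
\int_0^1(2y-x)\,e^{-|x-y|}e^{y}\dd y&=\tfrac12(1+x)e^{-x}+\tfrac12(1-x)e^{x}.
\end{align*}
As $\sinh(1-y)=\frac12(e^{1-y}-e^{y-1})$, the density on $[0,1]$ contributes $\frac12\sinh(1)(1+x)e^{-x}-\frac12(2-x)e^{x-1}$. The atom at $1$ contributes $\frac12(2-x)e^{x-1}$. Finally, $\int_{[-1,0)}e^y\dd\nu=\frac12\sinh(1)$ and $\int_{[-1,0)}ye^y\dd\nu=-\frac14\sinh(1)$, so $[-1,0)$ contributes $-\frac12\sinh(1)(1+x)e^{-x}$. The three contributions sum to zero.

Normalizing $\mu$ and $\nu$ thus gives zero loss for the mean-shift drift. Lemma~\ref{lem:transfer} and \eqref{eq:reweighted} give zero loss for the other two drifts. In each case $q$ has the same null sets as $\nu$, so it is not singular.

\section{Proofs for Section~\ref{sec:extensions}}

\corLoss*
\begin{proof}
Each of these kernels extends holomorphically to a tube $\{z+i\eta:\|\eta\|<\eta_0\}$, on which $|k(z+i\eta)|\le Ck(z)$. This is immediate for the Gaussian. For the other two, put $\zeta=a^2+\sum_j(z_j+i\eta_j)^2$, with $a=1$ for the inverse multiquadric. When $\|\eta\|^2<a^2/2$,
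\[
\operatorname{Re}\zeta\ge\tfrac12(a^2+\|z\|^2),\qquad
\operatorname{Re}\sqrt\zeta\ge\sqrt{\operatorname{Re}\zeta}\ge\sqrt{a^2+\|z\|^2}-\|\eta\|,
\]
which gives the bound. By dominated convergence and Morera's theorem, $k*\mu$ and $F_\mu$ are real analytic for every moderate $\mu$. So $V_p-V_q$ and $V_{\tilde p}-V_{\tilde q}$ are real analytic.

If the loss is zero, the relevant one of these two fields vanishes on a set of full $q$-measure. Since $q$ is not singular, that set has positive Lebesgue measure, and so the field vanishes identically. Theorem~\ref{thm:consistency} gives $p=q$. The converse is immediate.
\end{proof}

\propStability*
\begin{proof}
We may assume $I<\infty$. Use \eqref{eq:notation} with $\mu=p$ and $\nu=q$. Both $\log u$ and $\log v$ are $\ell$-Lipschitz, so $\|\n h\|=h(1-h)\|\n\log(u/v)\|\le\ell/2$. Since $uv/w\le\min(u,v)$, Lemma~\ref{lem:global} and \eqref{eq:S} give
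\[
n_R\int_{B_R}\int_{B_R}w(y)\big(h(y)-h(x)\big)^2\dd y\dd x\le\int D\le\ell I.
\]
Hence some value $c=h(x)\in(0,1)$ satisfies $\int_{B_R}w\,(h-c)^2\le\ell I/(n_R|B_R|)$. By the Cauchy--Schwarz inequality and $\int w=2$,
\[
\|v-cw\|_{L^1}\le\Big(\frac{2\ell I}{n_R|B_R|}\Big)^{1/2}+\int_{\|x\|>R}w=:\varepsilon.
\]
Integrating $v-cw$ gives $|1-2c|\le\varepsilon$. Finally, $v-u=2(v-cw)+(2c-1)w$, so $\|u-v\|_{L^1}\le4\varepsilon$.
\end{proof}

\end{document}
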